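\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A pointwise proof of the convergence rate of Gaussian-smoothed optimal transport under a moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cheng and Reeves showed that the Gaussian-smoothed optimal transport (GOT) cost of order $p$ between a distribution on $\R^d$ and its empirical measure decays as $n^{-1/2}$ once a moment of order greater than $d+2p$ is finite. Their bound also tracks the size of that moment and the noise level. Existing proofs pass through a specially designed kernel, a Carlson-type interpolation inequality, or a dyadic decomposition. We show that this stage can be omitted. In a suitable unit of length, the full theorem follows from the maximal coupling, the variance of an average, and one pointwise use of $2ab\le a^2+b^2$. The proof is self-contained, uses no integral inequality, and optimizes no parameter. Small changes to it recover the explicit constant of the original paper and cover heavier tails and dependent samples.
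\end{abstract}

\section{Introduction}

Optimal transport (OT) is widely used in statistics and machine learning to compare distributions that are known only through samples. For probability measures $P,Q$ on $\R^d$ and $p>0$, the OT cost is
\[
\cT_p(P,Q):=\inf_{\pi\in\Pi(P,Q)}\int\|x-y\|^p\,d\pi(x,y),
\]
where $\Pi(P,Q)$ is the set of couplings. For $p=0$ the integrand is replaced by $1_{\{x\ne y\}}$. In high dimensions the empirical measure $P_n$ of $n$ samples approaches $P$ slowly in this sense: for $d>2p$ the expected cost can be of order $n^{-p/d}$ \citep{FG}. \citet{GGNP} showed that the exponent stops depending on $d$ for sub-Gaussian $P$ if one uses the Gaussian-smoothed cost
\[
\cT_p^{(\sigma)}(P,Q):=\cT_p(P*\cN_\sigma,Q*\cN_\sigma),\qquad \cN_\sigma:=\cN(0,\sigma^2I_d),
\]
with $p\in\{0,1,2\}$. \citet{ZCR} extended this to every $p$ and to distributions with polynomial tails.

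The purpose of this paper is to simplify the proof of the latter result. We first state it, outline the argument, and compare with earlier proofs. Section~2 fixes notation, Section~3 gives a deterministic bound on the cost, and Section~4 presents the resulting rates. Proofs are collected in the appendix. The complete proof of the main theorem consists of Appendices~\ref{app:lemma} and~\ref{app:main}.

\subsection{Overview of Main Results}

We prove the following statement, which is Theorem~1 of \citet{ZCR}.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $p\ge0$ and $s>d+2p$. There is a constant $C_{d,p,s}$ with the following property. If $P$ is a probability measure on $\R^d$ with $(\int\|x\|^s\,dP(x))^{1/s}\le m$, and $P_n$ is the empirical measure of $n$ iid samples from $P$, then for every $\sigma>0$,
\begin{equation}\label{eq:main}
\E\big[\cT_p^{(\sigma)}(P,P_n)\big]\le C_{d,p,s}\,\frac{\sigma^p}{\sqrt n}\Big(1+\frac m\sigma\Big)^{\frac d2+p}.
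\end{equation}
\end{theorem}

The starting point is that \eqref{eq:main} does not depend on the unit of length, and that the convenient unit is $m+\sigma$. When $m+\sigma=1$, the right side is a constant times $\delta:=(n\sigma^d)^{-1/2}$. The densities $f$ of $P*\cN_\sigma$ and $f_n$ of $P_n*\cN_\sigma$ satisfy $\E[(f_n-f)^2]\le\delta^2f$, so $2ab\le a^2+b^2$ gives, at every point $z$,
\begin{equation}\label{eq:outline}
\|z\|^p\,\E|f_n(z)-f(z)|\le\frac\delta2\left((1+\|z\|)^sf(z)+\frac{\|z\|^{2p}}{(1+\|z\|)^s}\right).
\end{equation}
Now integrate. The left side controls the expected cost. The first term on the right has a bounded integral because $m,\sigma\le1$, and the second is integrable because $s>d+2p$. This is the whole argument.

We also record three by-products, none of which is needed for Theorem~\ref{thm:main}. Theorem~\ref{thm:constant} recovers the explicit constant of \citet{ZCR}, Theorem~\ref{thm:heavy} treats $p<s\le d+2p$, and Theorem~\ref{thm:dep} allows the samples to be dependent.

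\subsection{Comparison with Previous Work}

Two ingredients of our proof are classical. One is the bound on $\cT_p$ by a weighted total variation distance \citep[Theorem~6.15]{Villani}, and the other is the variance formula for $f_n(z)$. \citet{HK} already combined them with Gaussian smoothing, for $p=2$ and a moment of order $d+5$, and finished with a version of Carlson's inequality. The remaining task in any such proof is to turn a pointwise variance bound into a weighted $L^1$ bound. Estimating the variance by a tail probability requires a moment of order greater than $2d+2p$ \citep{GGK,NGK}. We know of three works that reach $d+2p$.

\citet{ZCR} dominate the cost by a kernel maximum mean discrepancy (MMD). They build a two-moment kernel from a generalized beta-prime density, express it through moments of the noncentral chi distribution, and tune its parameters to bound its expected value on the diagonal.

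\citet[Theorem~2.5]{CMP} give two proofs, stated for $p\ge1$. The first, with their parameter $\beta$ equal to $2$, yields \eqref{eq:main} and is the simplest earlier proof we know. It establishes a multivariate Carlson inequality by H\"older's inequality and a minimization over a scale parameter. It applies that inequality to $\|z\|^p$ times the root mean square of the Gaussian kernel, obtains a product of fractional powers of two different moments, and merges them by Jensen's inequality. The second proof applies H\"older's inequality on dyadic shells and sums tail estimates. Both bound one factor of the Gaussian density by its maximum, as we do.

\citet{YZ} reach the same threshold for the two-sample cost. They use Kantorovich duality and bracketing entropy on dyadic shells.

Our proof keeps the two classical ingredients and removes the stage that follows them. It introduces no new inequality: \eqref{eq:outline} is the pointwise fact behind a weighted Cauchy--Schwarz inequality, and weights of this kind go back to the proof of Carlson's inequality by \citet{Hardy}. The saving comes from the order of the steps. Interpolating between two moments serves to locate the length scale of the problem, but the hypothesis of Theorem~\ref{thm:main} already provides that scale. Once it is set to one, a fixed weight and a single moment suffice, and the exponent $d/2+p$ comes from homogeneity alone.

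\section{Preliminaries}

The samples are $S_1,\dots,S_n$, each with law $P$. The vectors $X\sim P$ and $Z\sim\cN_1$ are independent, and $M_d(s):=\E\|Z\|^s$. We write $r:=d+2p$, and $\omega_d=2\pi^{d/2}/\Gamma(d/2)$ is the area of the unit sphere. With $\kappa_p:=2^{\max(p-1,0)}$ and the convention $\|z\|^0=1$, the cost of moving $x$ to $y$ is at most $\kappa_p(\|x\|^p+\|y\|^p)$.

\paragraph{Smoothed densities.}
Let $\phi_\sigma$ be the density of $\cN_\sigma$, so that $0\le\phi_\sigma\le\sigma^{-d}$. The measures $P*\cN_\sigma$ and $P_n*\cN_\sigma$ have densities
\[
f(z)=\E[\phi_\sigma(z-X)],\qquad f_n(z)=\frac1n\sum_{i=1}^n\phi_\sigma(z-S_i).
\]
Thus $f$ is both the density of $X+\sigma Z$ and the mean of $f_n$. We exchange expectations and integrals only for nonnegative integrands, where Tonelli's theorem applies.

\section{Upper Bound on GOT}

The only fact about transport that we need is the following bound, whose right side is quadratic in the difference of the densities.

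\begin{lemma}\label{lem:quad}
Let $\mu,\nu$ be probability measures on $\R^d$ with densities $g_0,g_1$, and put $h=g_1-g_0$. For every $p\ge0$ and every measurable $v\colon\R^d\to(0,\infty)$,
\begin{equation}\label{eq:quad}
\cT_p(\mu,\nu)\le\kappa_p\int\|z\|^p|h(z)|\,dz\le\frac{\kappa_p}2\int\left(v(z)h(z)^2+\frac{\|z\|^{2p}}{v(z)}\right)dz.
\end{equation}
\end{lemma}

For Gaussian-smoothed measures, $\int vh^2$ is a squared MMD, so the lemma is an additive form of Theorem~2 of \citet{ZCR}. We never need to identify the kernel, because the expectation of $h(z)^2$ can be bounded before integrating over $z$.

\section{Convergence Rate}

\subsection{Finite Moment Condition}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:quad} with $v(z)=(1+\|z\|)^s/\delta$. The proof gives the constant
\begin{equation}\label{eq:C}
C_{d,p,s}=\frac{\kappa_p}2\left(3^s\big(2+M_d(s)\big)+\frac{\omega_d}{s-d-2p}\right).
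\end{equation}
This value is wasteful for large $d$, but the method is not. Carrying out the same steps with more care gives exactly the bound that \citet{ZCR} obtain from their Theorems~3 and~4.

\begin{theorem}\label{thm:constant}
In the setting of Theorem~\ref{thm:main}, let $0<\eps\le\min(r,s-r)$ and $\alpha_{d,p}:=2\pi\,2^{-p-3d/2}/\Gamma(d/2)$. Then
\[
\E\big[\cT_p^{(\sigma)}(P,P_n)\big]\le\kappa_p\,\sigma^p\sqrt{\frac{\alpha_{d,p}}{\eps n}}\left(\sqrt{d+r+\eps}+\frac{\sqrt2\,m}\sigma\right)^{r/2}.
\]
\end{theorem}

\subsection{Heavier Tails}

If $s\le d+2p$, the last term of \eqref{eq:outline} is not integrable. Since the estimate is pointwise, we can use it on a ball and use $\E|f_n-f|\le2f$ elsewhere.

\begin{theorem}\label{thm:heavy}
Let $0\le p<s\le d+2p$ and $(\E\|X\|^s)^{1/s}\le m$. Suppose that the samples are iid and that $N:=n(1+m/\sigma)^{-d}\ge1$. Then, for a constant $C$ depending only on $(d,p,s)$,
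\[
\E\big[\cT_p^{(\sigma)}(P,P_n)\big]\le C(m+\sigma)^p\times
\begin{cases}
N^{-\frac{s-p}{s+d}},&s<d+2p,\\[2pt]
\sqrt{\log(1+N)/N},&s=d+2p.
\end{cases}
\]
\end{theorem}

In this range \citet{CMP} obtain every exponent strictly below $(s-p)/(s+d)$. \citet{YZ} attain that exponent for the two-sample cost with the same truncation radius as ours, and have a full logarithm at $s=d+2p$.

\subsection{Dependent Samples}

Independence is used only to compute the variance of $f_n(z)$. It can therefore be replaced by a correlation bound, as in the treatment of $\rho$-mixing sequences by \citet{FG}. Let $\rho_{ij}$ be the maximal correlation of $S_i$ and $S_j$, that is, the least $\rho\ge0$ such that
\[
|\Cov(a(S_i),b(S_j))|\le\rho\sqrt{\Var a(S_i)\,\Var b(S_j)}\qquad\text{for all }a,b\in L^2(P).
\]

\begin{theorem}\label{thm:dep}
If $S_1,\dots,S_n$ each have law $P$, then Theorems~\ref{thm:main}, \ref{thm:constant} and~\ref{thm:heavy} remain true when $n$ is replaced in the bounds and in $N$ by the number $n_*$ defined by
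\[
\frac1{n_*}=\frac1n+\frac1{n^2}\sum_{i\ne j}\rho_{ij}.
\]
In particular, they hold as stated for pairwise independent samples.
\end{theorem}

\begin{example}
Example~2 of \citet{ZCR} takes $S_i=T(Z_i)$, where the $Z_i$ are jointly Gaussian and centered, with $\Cov(Z_i,Z_j)=\langle\alpha_i,\alpha_j\rangle I_d$ for unit vectors $\alpha_i$. Two jointly Gaussian standard vectors with cross-covariance $\theta I_d$ have maximal correlation $|\theta|$ \citep{Gebelein,Witsenhausen}. Hence $\rho_{ij}\le|\langle\alpha_i,\alpha_j\rangle|$, and Theorem~\ref{thm:dep} gives the same dependence on the $\alpha_i$ as the kernel argument does. Here a moment of order greater than $d+2p$ is enough. The kernel argument assumes that the diagonal of the kernel is square integrable, which for the two-moment kernel requires a moment of order greater than $2(d+2p)$.
\end{example}

\section{Conclusion and Discussion}

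The $n^{-1/2}$ rate for GOT, including its dependence on $m$ and $\sigma$, is the integral of the pointwise estimate \eqref{eq:outline}. The proof uses only that the noise has a bounded density and a finite $s$-th moment. It thus applies to any noise $\sigma Z$ with these two properties, with a constant depending on the law of $Z$.

The kernel of \citet{ZCR} has other uses that we have not revisited, such as defining a metric and locating the phase transition for sub-gamma distributions. We also make no claim that the threshold $d+2p$ or the rates in Theorem~\ref{thm:heavy} are optimal. Lemma~\ref{lem:quad} charges all unmatched mass for a trip through the origin, so a more local coupling is the natural place to look for improvements.

\appendix

\section{Upper Bound on GOT}

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:lemma}

The positive and negative parts $h_+$ and $h_-$ have the same integral $\tau$, and we may assume $\tau>0$. Leave the common mass $\min(g_0,g_1)$ in place, and move the rest according to $\tau^{-1}h_-(x)h_+(y)\,dx\,dy$. This is a coupling of $\mu$ and $\nu$, and its cost is at most
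\[
\frac{\kappa_p}\tau\iint\big(\|x\|^p+\|y\|^p\big)h_-(x)h_+(y)\,dx\,dy=\kappa_p\int\|z\|^p|h(z)|\,dz.
\]
The second inequality in \eqref{eq:quad} is $2ab\le a^2+b^2$ with $a=\sqrt v\,|h|$ and $b=\|z\|^p/\sqrt v$. \qed

\section{Convergence Rate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Multiplying $X$, the samples, $m$ and $\sigma$ by $\lambda>0$ multiplies both sides of \eqref{eq:main} by $\lambda^p$. We may therefore assume $m+\sigma=1$. The right side is then $C_{d,p,s}\,\delta$, where $\delta=(n\sigma^d)^{-1/2}$.

Since $f_n(z)$ is an average of $n$ iid variables with mean $f(z)$ and values in $[0,\sigma^{-d}]$,
\begin{equation}\label{eq:var}
\E\big[(f_n(z)-f(z))^2\big]\le\frac1n\,\E\big[\phi_\sigma(z-X)^2\big]\le\delta^2f(z).
\end{equation}
Apply Lemma~\ref{lem:quad} with $h=f_n-f$ and $v(z)=(1+\|z\|)^s/\delta$, and take expectations:
\[
\E\big[\cT_p^{(\sigma)}(P,P_n)\big]\le\frac{\kappa_p\,\delta}2\left(\int(1+\|z\|)^sf(z)\,dz+\int\frac{\|z\|^{2p}}{(1+\|z\|)^s}\,dz\right).
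\]
Because $m,\sigma\le1$, the first integral is
\begin{equation}\label{eq:moment}
\E\big[(1+\|X+\sigma Z\|)^s\big]\le3^s\,\E\big[1+\|X\|^s+\|Z\|^s\big]\le3^s\big(2+M_d(s)\big).
\end{equation}
In polar coordinates, the second is at most $\omega_d\int_0^\infty(1+u)^{d+2p-1-s}\,du=\omega_d/(s-d-2p)$. This proves \eqref{eq:main} with the constant \eqref{eq:C}. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}

Put $q=r+\eps\in(1,s]$ and rescale so that $m+\sigma\sqrt{(d+q)/2}=1$. With $\eta^2:=n^{-1}(4\pi\sigma^2)^{-d/2}$, the claimed bound becomes $\kappa_p\,\eta\sqrt{\pi\omega_d/\eps}$.

Since $\phi_\sigma^2=(4\pi\sigma^2)^{-d/2}\phi_{\sigma/\sqrt2}$, the first inequality in \eqref{eq:var} bounds $\E[(f_n-f)^2]$ by $\eta^2$ times the density of $Y:=X+\sigma Z/\sqrt2$. For $k=\lceil q/2\rceil$ we have $M_d(2k)=d(d+2)\cdots(d+2k-2)\le(d+q)^k$. The inequalities of Lyapunov and Minkowski then give $M_d(q)^{1/q}\le\sqrt{d+q}$ and $\E\|Y\|^q\le1$. Moreover, Euler's beta integral and $\eps/q\le1/2$ give
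\[
K:=\int\frac{\|z\|^{2p}}{1+\|z\|^q}\,dz=\frac{\pi\omega_d}{q\sin(\pi\eps/q)}\le\frac{\pi\omega_d}{2\eps}.
\]
Lemma~\ref{lem:quad} with $v(z)=\sqrt{K/2}\,(1+\|z\|^q)/\eta$ now bounds the expected cost by $\kappa_p\,\eta\sqrt{2K}\le\kappa_p\,\eta\sqrt{\pi\omega_d/\eps}$. \qed

\subsection{Proof of Theorem~\ref{thm:heavy}}

Rescale so that $m+\sigma=1$. Then \eqref{eq:var} holds with $\delta=N^{-1/2}$, and \eqref{eq:moment} holds for every $s>0$. Let
\[
w(z)=(1+\|z\|)^s,\qquad L=N^{1/(s+d)}\in[1,N],\qquad K_L=\int_{\|z\|\le L}\frac{\|z\|^{2p}}{w(z)}\,dz.
\]
Start from the first inequality in \eqref{eq:quad}, with $h=f_n-f$. For $\|z\|\le L$, use $2\|z\|^p|h|\le vh^2+\|z\|^{2p}/v$ with $v=\sqrt{K_L}\,w/\delta$. For $\|z\|>L$, use $\E|h|\le2f$ and $\|z\|^p\le L^{p-s}w$. By \eqref{eq:var} and \eqref{eq:moment},
\[
\E\big[\cT_p^{(\sigma)}(P,P_n)\big]\le C\big(\delta\sqrt{K_L}+L^{p-s}\big),\qquad K_L\le\omega_d\int_0^L(1+u)^{r-1-s}\,du.
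\]
If $s<r$, then $K_L\le CL^{r-s}$, and $\delta L^{(r-s)/2}=L^{p-s}=N^{-(s-p)/(s+d)}$. If $s=r$, then $K_L\le\omega_d\log(1+N)$ and $L^{p-s}=N^{-1/2}$. Both bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:dep}}

Rescaling does not change the $\rho_{ij}$. The joint law of the samples enters the preceding proofs only through the first inequality in \eqref{eq:var}, which is now replaced by
\[
\E\big[(f_n(z)-f(z))^2\big]=\frac1{n^2}\sum_{i,j}\Cov\big(\phi_\sigma(z-S_i),\phi_\sigma(z-S_j)\big)\le\frac1{n_*}\,\E\big[\phi_\sigma(z-X)^2\big].
\]
The remaining steps apply with $n_*$ in place of $n$. \qed

\end{document}
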